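\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{Which Convex Criteria Can Be Learned from Bandit Feedback\\
in Adversarial Markov Decision Processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes (MDPs) with unknown transitions and
adversarial vector losses, where the learner pays a Lipschitz convex criterion of
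its expected loss and sees losses only along sampled trajectories. With $n$
trajectories in each of $T$ episodes, we show that sublinear regret is possible if
and only if the criterion is a polynomial of degree at most $n$, and then the regret
is $\tilde O(\sqrt T)$. For all other criteria we identify the quantity that governs
the linear term, and for nonsmooth ones such as min-max we obtain the rate
$\Theta(T/\sqrt{n\min\{n,\ln T\}})$. In contrast, if the learner may spread
$N\le T$ trajectories unevenly over the episodes, a polynomial-time algorithm has
regret $\tilde O(T/\sqrt N)$ for every criterion, which is optimal in $T$ and $N$.
One trajectory per episode \emph{on average} thus suffices for
$\tilde O(\sqrt T)$ regret, although no fixed number per episode does.
\end{abstract}

\section{Introduction}

In an adversarial MDP \citep{evendar} the dynamics stay fixed while an opponent
picks new losses for every episode. \citet{rm} extended this model to convex
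performance criteria, which score a policy by a convex function of its expected
losses. These include the worst of several objectives and measures of risk. They
proved $\tilde O(\sqrt T)$ regret with unknown transitions when the whole loss
function is revealed after each episode, and asked what happens under bandit
feedback.

For the total expected loss that question has been answered, and even the minimax
rate is known \citep{jin,zhang26}. For the other criteria it has remained open, and
it is a different kind of question. Think of a routing policy that serves many
packets and is judged by the larger of its mean delay and its mean drop rate. The
operator traces only a few packets before the network conditions change. It never
learns the means, so it observes neither the value of the criterion nor its
gradient.

We answer the question for every Lipschitz convex criterion $g$. Our first result
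concerns a learner that sees $n$ trajectories per episode; ordinary bandit feedback
is the case $n=1$. We define a number $\Phi_n(g)$, the error of the best subgradient
that can be estimated from $n$ samples. Regret $\Phi_n(g)T+\tilde O(\sqrt T)$ is
always achievable, and regret $\Phi_n(g)T/(100n^6)$ is unavoidable, even with known
transitions and i.i.d.\ loss functions. Against an adversary that sees the learner's
policy, the constant $\Phi_n(g)$ is exact on a family of MDPs. Since $\Phi_n(g)=0$
exactly for polynomials of degree at most $n$, this classifies the learnable
criteria. In particular, under ordinary bandit feedback only affine criteria are
learnable. For criteria with a kink we also determine the joint dependence on $n$
and $T$ up to a constant.

Our second result is that this obstruction comes from the sampling schedule and not
from the amount of data. We let the learner decide how many trajectories to observe
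in each episode, subject to a total budget $N$. We give a polynomial-time algorithm
with regret $\tilde O(T/\sqrt N)$ for every criterion, smooth or not. Up to
logarithms this is the best dependence on $T$ and $N$ even for the linear criterion,
and the number of objectives enters only logarithmically.

Each result has one main difficulty. For the lower bound, it is not enough that the
value of $g$ be hard to estimate, because a learner can hedge by mixing policies and
convexity rewards hedging. We must hide a direction of improvement among many
decoys. For the algorithm, a nonsmooth criterion leads us to estimate values
instead of gradients. The estimates are not convex, and we must keep them close
enough to convex for efficient sampling.

\subsection{Related Work}

For linear losses, unknown transitions and bandit feedback, \citet{jin} obtained
$\tilde O(L|X|\sqrt{|A|T})$ regret, where $L$ is the episode length and $X$ and $A$
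are the state and action spaces. Against oblivious adversaries, \citet{kulkarni}
improved the dependence on $|X|$, and \citet{li} and \citet{zhang26} reached the
optimal leading term $\tilde O(L\sqrt{|X||A|T})$. \citet{moreno} study convex
objectives with a different bandit feedback, in which the learner is told the exact
value of the objective at its occupancy measure. That value is not available from
sampled trajectories.

The closest earlier result is due to \citet{nsw}. They prove linear regret in
adversarial multi-armed bandits with one sample per round for two particular
objectives, Nash social welfare and its product form, and they recover sublinear
regret by passing to full information. We are not aware of an earlier
characterization of the learnable criteria, or of a $\sqrt T$ bound for general
convex criteria from $O(T)$ sampled trajectories.

Several of our tools are classical. Only polynomials have unbiased estimators from a
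fixed number of samples \citep{halmos}, a fact that appears in reinforcement
learning as the double sampling problem \citep{baird}. Moment matching, and the gain
of a logarithm through polynomial approximation, come from the estimation of
nonsmooth functionals \citep{lns,cailow}. Choosing a loss estimator by a minimax
problem is familiar from partial monitoring \citep{exo}. Random sample sizes are the
basis of multilevel Monte Carlo \citep{giles,rhee}, which has been applied to
offline optimization of nested expectations \citep{levy,sen}. Our budgeted algorithm
also borrows focus regions and approximate log-concavity from \citet{bel}, a prior on
the learning rate from \citet{squint}, the lifting to a cone from \citet{lee},
exploration bonuses from \citet{auer} and \citet{neu}, and its initial exploration
rule from \citet{kaufmann}.

Section~\ref{sec:prob} sets up the model, and Section~\ref{sec:sur} introduces
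$\Phi_n$. Section~\ref{sec:alg} presents the two algorithms. Section~\ref{sec:ana}
states the theorems and proves them, with some parts deferred to the appendix.

\section{Problem Formulation}\label{sec:prob}

We use the loop-free model of \citet{rm}. The finite state space $X$ is split into
layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$ with $L\ge2$, and $A$ is a finite action
set. An unknown transition function $P$ leads from each layer to the next. The
occupancy measure $q^{P,\pi}(x,a,x')$ is the probability that a trajectory of the
policy $\pi$ uses the triple $(x,a,x')$. Episode $t$ has a loss function
$\ell_t:X\times A\times X\to[0,1]^d$, and the expected loss per step of $\pi$ is
\[
u_t(\pi)=\frac1L\sum_{x,a,x'}q^{P,\pi}(x,a,x')\,\ell_t(x,a,x')\in[0,1]^d .
\]
A \emph{criterion} is a known convex function $g:[0,1]^d\to\R$ that is
$F$-Lipschitz in $\|\cdot\|_\infty$. Up to the factor $1/L$, this is the form of the
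criterion functions in Lemma~3.2 of \citet{rm}. Criteria that treat the steps
separately are covered in Remark~\ref{rem:steps}.

In episode $t$ the learner picks a policy $\pi_t$ and pays $g(u_t(\pi_t))$, which it
does not observe. It sees $n_t$ independent trajectories of $\pi_t$, together with
the values of $\ell_t$ along them. Its regret is
\[
R_T=\max_\pi\ \E\sum_{t=1}^T\big[g(u_t(\pi_t))-g(u_t(\pi))\big].
\]
With a \emph{fixed sample size}, $n_t=n$ for all $t$. With a \emph{budget}, the
learner chooses each $n_t\ge0$ subject to $\sum_tn_t\le N$.

An \emph{oblivious} adversary fixes all losses in advance. A \emph{reactive}
adversary chooses $\ell_t$ after seeing the past and $\pi_t$, but not $n_t$ or the
trajectories of episode $t$. Our upper bounds hold against reactive adversaries. Our
lower bounds use oblivious ones, except in Theorem~\ref{th:main}(c).

\begin{example}
The expected loss is the criterion $g(u)=u$ with $d=1$.
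\end{example}
\begin{example}
The min-max criterion is $g(u)=\max_iu_i$ with $d\ge2$.
\end{example}
\begin{example}
A basic risk-sensitive criterion is $g(u)=u^c$ with $d=1$ and $c>1$.
\end{example}

\section{Surrogate Losses}\label{sec:sur}

We would like to replace the criterion by a scalar loss that can be computed from
$n$ samples. Let $Z=\{0,1\}^d$, and let $\cP$ be the set of distributions on $Z$.
For $\mu\in\cP$ write $\bar\mu$ for its mean and $G(\mu)=g(\bar\mu)$. To
\emph{round} $v\in[0,1]^d$, draw $\omega$ uniformly from $[0,1]^d$ and return
$(\mathbb I\{\omega_i\le v_i\})_{i\le d}$. Rounding the loss at a uniformly random
step of a trajectory of $\pi$ gives a sample from a distribution
$\mu_t^\pi\in\cP$ with mean $u_t(\pi)$.

\begin{definition}
A \emph{surrogate} is a function $W:Z^n\to\R$. Let $W[\nu;\mu]$ be its expectation
for independent $z_1\sim\nu$ and $z_2,\dots,z_n\sim\mu$. Define
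\[
\gap(W)=\max_{\mu,\nu\in\cP}\big\{G(\mu)-G(\nu)+W[\nu;\mu]-W[\mu;\mu]\big\},
\qquad \Phi_n=\Phi_n(g)=\inf_W\gap(W).
\]
\end{definition}

Thus $\gap(W)\le\epsilon$ means that $W[\,\cdot\,;\mu]$ is an
$\epsilon$-subgradient of $G$ at every $\mu$. Taking $\nu=\mu$ shows
$\Phi_n\ge0$. The dual objects are random pairs $(\mu,\nu)$ in which $\nu-\mu$ looks
like centered noise to anyone holding $n-1$ samples from $\mu$. Call a random pair
\emph{balanced} if
\begin{equation}\label{eq:bal}
\E\big[(\nu-\mu)\otimes\mu^{\otimes(n-1)}\big]=0 .
\end{equation}

\begin{lemma}\label{lem:dual}
The infimum defining $\Phi_n$ is attained. Moreover, $\Phi_n$ is the maximum of
$\E[G(\mu)-G(\nu)]$ over balanced pairs.
\end{lemma}

\begin{proof}
The gap is a maximum of affine functions of $W$ over a compact set. It depends on
$W$ only through $\Delta_W(\mu,\nu)=W[\nu;\mu]-W[\mu;\mu]$, and these functions form
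a finite-dimensional space. If $\Delta_W\not\equiv0$, then it is nonzero at a pair
where $\mu$ has full support. It is linear in $\nu-\mu$, so it is positive
somewhere. Hence the gap is coercive on this space and has a minimizer $W^*$.

A balanced pair satisfies $\E\Delta_{W^*}(\mu,\nu)=0$, so
$\E[G(\mu)-G(\nu)]\le\Phi_n$. The subdifferential of the gap at $W^*$ is the convex
hull of the tensors $(\nu-\mu)\otimes\mu^{\otimes(n-1)}$ over the maximizing pairs,
and it contains zero. This gives a balanced pair that attains equality.
\end{proof}

\begin{lemma}\label{lem:zero}
$\Phi_n(g)=0$ if and only if $g$ is a polynomial of degree at most $n$.
\end{lemma}

\begin{proof}
Let $g$ be such a polynomial. Replace each monomial $u_{i_1}\cdots u_{i_r}$ of
$\nabla g$ by $z_{2,i_1}\cdots z_{r+1,i_r}$, and call the resulting vector $\hat w$.
Then $W=\langle z_1,\hat w\rangle$ satisfies
$W[\nu;\mu]=\langle\bar\nu,\nabla g(\bar\mu)\rangle$. Its gap is zero by convexity.

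Conversely, if $\gap(W)=0$, then $W[\,\cdot\,;\mu]$ is a subgradient of $G$ at every
$\mu$. Fix $\mu$ and put $\mu_s=(1-s)\mu+s\nu$. Then
$G(\nu)=G(\mu)+\int_0^1(W[\nu;\mu_s]-W[\mu;\mu_s])\,ds$, which is a polynomial of
degree at most $n$ in $\nu$. An interior point $u$ of the cube is the mean of some
$\mu$ with full support. For $v$ near $u$, the measure
$\mu+\sum_i(v_i-u_i)(\delta_{e_i}-\delta_0)$ lies in $\cP$ and has mean $v$. So $g$
is locally, and therefore globally, a polynomial of degree at most $n$.
\end{proof}

\begin{remark}
$\Phi_n$ is not the error of the best polynomial approximation of $g$. If $d=1$ and
$g''\ge a>0$, then estimating a polynomial $p$ of degree $n-1$ in place of $g'$
gives $\Phi_n\le\|g'-p\|_\infty^2/(2a)$. So $\Phi_n$ can be roughly the square of
that error, and lower bounds for estimating $g$ do not transfer to regret.
\end{remark}

\section{The Algorithms}\label{sec:alg}

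\subsection{Fixed Sample Size}

Our first algorithm is a reduction to scalar losses. Let $\mathcal A$ be an
algorithm for $d=1$, $g(u)=u$ and $n=1$ that has regret at most $\Lambda_T$ against
reactive adversaries.

We may take $\mathcal A$ to be UOB-REPS \citep{jin}. Its policy is a deterministic
function of its past observations, and its guarantee allows losses that depend on
the past. For losses that do not depend on the next state, it gives
$\Lambda_T=\tilde O(|X|\sqrt{|A|T})$ in our normalization, up to an additive term
polynomial in $|X|$, $|A|$ and $\ln T$. In general we insert a new state on every
triple $(x,a,x')$ and charge the loss there. In all cases
\begin{equation}\label{eq:lin}
\Lambda_T\le\mathrm{poly}(|X|,|A|,\ln T)\,\sqrt T .
\end{equation}

\begin{algorithm}[h]
\caption{Surrogate reduction}\label{alg:red}
\begin{algorithmic}
\STATE \textbf{Input:} a surrogate $W$, a bound $B\ge\|W\|_\infty$ with $B>0$, and
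$\mathcal A$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE get $\pi_t$ from $\mathcal A$ and observe trajectories $U^1,\dots,U^n$
\STATE for $j\ge2$, let $z_j$ be the rounded loss at a uniformly random step of
$U^j$
\STATE draw $\omega$, and let $\zeta(e)$ be the rounding of $\ell_t(e)$ by $\omega$,
for triples $e$
\STATE define $c_t(e)=W(\zeta(e),z_2,\dots,z_n)$
\STATE give $\mathcal A$ the trajectory $U^1$ with the losses $(c_t+B)/(2B)$ along it
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:red}
Algorithm~\ref{alg:red} has regret $R_T\le\gap(W)\,T+2B\Lambda_T$.
\end{lemma}

\begin{proof}
Given the past, $\pi_t$ and $\ell_t$, the function $c_t$ is independent of $U^1$. So
from the viewpoint of $\mathcal A$ it is chosen by a reactive adversary. For every
$\pi$, the conditional expectation of $\frac1L\langle q^{P,\pi},c_t\rangle$ is
$W[\mu_t^\pi;\mu_t^{\pi_t}]$. By the definition of the gap,
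\[
\E\big[g(u_t(\pi_t))-g(u_t(\pi))\big]\le\gap(W)
+\tfrac1L\E\langle q^{P,\pi_t}-q^{P,\pi},c_t\rangle .
\]
The last terms sum to at most $2B\Lambda_T$.
\end{proof}

\subsection{Sampling Budget}\label{sec:budget}

Let $N\le T$. Normalize $F=1$ and $g(0)=0$, and extend $g$ to a $1$-Lipschitz
function on $\R^d$ by first projecting onto the cube. Put $D=|X||A|$ and
$\iota=\ln(2dDT)$, and set
\[
\alpha=(DT)^{-C_0},\quad M=C_1D\iota,\quad
\eps=\frac{C_2L^2D^{3/2}\iota^2}{\sqrt N},\quad
\eta=\frac1{D\eps T},\quad \kappa=\frac1{D\iota}.
\]
Here $C_0,C_1,C_2$ are absolute constants, each large enough in terms of the
previous ones. We assume $\eps\le1$, since otherwise our regret bound is trivial.
In this algorithm and its analysis, occupancy measures are indexed by pairs
$i=(x,a)$.

\paragraph{Learning the transitions.}
The first phase has $T_0=\lfloor\sqrt{N/2}\rfloor$ episodes with $T_0$ trajectories
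each. Before its $j$-th episode, let $N_j(i)$ be the visit counts and $\hat P_j$ the
empirical transition function, with uniform rows for unvisited pairs. Let
$e_j(i)=\min\{2,C_0\sqrt{|X|\iota/N_j(i)}\}$. Play a policy $\pi_j$ that attains
$E_j=\max_\pi\langle q^{\hat P_j,\pi},e_j\rangle$, found by dynamic programming.
Finally let $\hat P$ be the model $\hat P_j$ with the smallest $E_j$, and let
$\cK=\{q^{\hat P,\pi}\}_\pi$ be its polytope of occupancy measures.

\paragraph{Estimating the criterion.}
Number the episodes of the second phase from $1$ to $T'\le T$. In episode $t$ the
learner picks $q_t\in\cK$ and plays $\pi_t(a|x)\propto q_t(x,a)$. A trajectory
$(x_k,a_k)_k$ defines, for every $q\in\cK$, the vector
\[
Y(q)=\frac1L\sum_{k=0}^{L-1}\frac{q(x_k,a_k)}{q_t(x_k,a_k)+\eps}\,
\ell_t(x_k,a_k,x_{k+1}).
\]
Let $H=\lfloor\log_2(N/(16\iota))\rfloor$ and $\rho_l=2^{-l}N/(8T(H+1))$. For
$l=0,\dots,H$, with probability $\rho_l$ the learner observes $2^l$ trajectories and
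sets
\begin{equation}\label{eq:ml}
\hat f_t(q)=\rho_l^{-1}\big[g(\bar Y_l(q))-g(\bar Y_{l-1}(q))\big].
\end{equation}
Here $\bar Y_l$ averages $Y$ over the first $2^l$ trajectories, and $\bar Y_{-1}=0$.
With the remaining probability it observes nothing and sets $\hat f_t=0$. Define
\[
\hat r_t(q)=\hat f_t(q)-\hat f_t(q_t),\qquad
b_t(q)=D+\sum_i\frac{q(i)}{q_t(i)+\eps}.
\]
The function $b_t$ controls both the bias and the variance of $\hat r_t$.

\paragraph{Choosing the policy.}
We use exponential weights on the polytope
$\cY=\{\lambda q:0\le\lambda\le\eta,\ q\in\cK\}$, where $\lambda$ acts as a learning
rate for the comparator $q$. A function $\varphi$ on $\cK$ is extended to $\cY$ by
$\varphi(\lambda q)=\lambda\varphi(q)$. This extension preserves convexity and makes
$b_t$ linear. Let $\tilde r_t(y)$ be $\hat r_t(y)$ clipped to $[-\kappa,\kappa]$, let
$B_t=\sum_{s\le t}b_s$, and put
\[
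\cY_t=\{y\in\cY:\eps B_{t-1}(y)\le10\},\qquad
w_t(y)=\exp\Big(M\eps B_{t-1}(y)-\sum_{s<t}\tilde r_s(y)\Big).
\]
A comparator whose losses are poorly estimated stays in $\cY_t$ only with a small
learning rate. This will keep $w_t$ within a constant factor of a log-concave
function.

\begin{algorithm}[h]
\caption{Multilevel exponential weights}\label{alg:ml}
\begin{algorithmic}
\STATE run the first phase to obtain $\hat P$ and $\cK$
\FOR{$t=1$ \textbf{to} $T'$}
\STATE let $\bar y_t$ be the mean of the density proportional to $w_t$ on $\cY_t$
\STATE by sampling, compute $y_t\in\cY$ with $\|y_t-\bar y_t\|_1\le\alpha$
\STATE write $y_t=\lambda_tq_t$ with $q_t\in\cK$, and play the policy of $q_t$
\STATE draw the sample size, form $\hat f_t$ by \eqref{eq:ml}, and store
$\tilde r_t$ and $b_t$
\STATE if that sample size would exceed the budget, stop observing for good
\ENDFOR
\end{algorithmic}
\end{algorithm}

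\section{Analysis}\label{sec:ana}

We first state the results. The first theorem bounds the regret for a fixed sample
size from both sides in terms of $\Phi_n$.

\begin{theorem}\label{th:main}
Fix a criterion $g$, a sample size $n\ge1$ and an episode length $L\ge2$.
\begin{enumerate}
\item[(a)] There is a constant $B_{g,n}$ such that, on every MDP,
Algorithm~\ref{alg:red} with a suitable surrogate has regret
$R_T\le\Phi_nT+2B_{g,n}\Lambda_T$.
\item[(b)] There is an MDP on which, for every $T$, every learner has regret
$R_T\ge\Phi_nT/(100n^6)$ for some loss sequence, even if it knows $P$.
\item[(c)] There are MDPs with $K$ actions and known transitions on which the
minimax regret over $T=\lfloor K^{5/4}\rfloor$ episodes against reactive adversaries
is $(\Phi_n+o(1))T$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Let $g$ be non-constant, and let the sample size be $n$. If $g$ is a polynomial of
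degree at most $n$, then the optimal dependence of the regret on $T$ is
$\tilde\Theta(\sqrt T)$, attained in polynomial time. Otherwise it is $\Theta(T)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:main}(a,b) with Lemma~\ref{lem:zero} and \eqref{eq:lin}.
For a polynomial, use the explicit surrogate in the proof of Lemma~\ref{lem:zero}.
The $\Omega(\sqrt T)$ bound is Lemma~\ref{lem:two} below with $N=nT$.
\end{proof}

Hence the min-max criterion is not learnable with any fixed sample size, and $u^c$
is learnable exactly when $c$ is an integer and $c\le n$. For criteria with a kink,
such as min-max, we obtain matching bounds in both $n$ and $T$. The proof is in
Appendix~\ref{app:kink}.

\begin{theorem}\label{th:kink}
Suppose that $g$ is not differentiable at some interior point of the cube. For
$T\ge3$ let $\varrho=T/\sqrt{n\min\{n,\ln T\}}$. There are constants $c_g,C_g>0$
and an absolute constant $C$ such that the following hold for all $n$ and $T$.
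\begin{enumerate}
\item[(a)] On some MDP with two actions and at most $C_gLn^2$ states, every learner
has regret at least $c_g\varrho$ for some loss sequence.
\item[(b)] On every MDP with $T\ge(n|X||A|)^C$, Algorithm~\ref{alg:red} with a
suitable surrogate has regret at most $C_g\varrho$.
\end{enumerate}
\end{theorem}

With a budget, the distinction between criteria disappears.

\begin{theorem}\label{th:budget}
For every criterion $g$, every MDP and every budget $1\le N\le T$,
Algorithm~\ref{alg:ml} has regret
\[
R_T=O\Big(FL^2(|X||A|)^{7/2}\ln^3(2d|X||A|T)\,\frac T{\sqrt N}\Big).
\]
It uses $\mathrm{poly}(|X|,|A|,d,T)$ arithmetic operations and evaluations of $g$.
For every non-constant $g$, regret $\Omega_g(T/\sqrt N)$ is unavoidable.
\end{theorem}

\subsection{Lower Bounds for a Fixed Sample Size}

Theorem~\ref{th:main}(a) follows from Lemmas~\ref{lem:dual} and~\ref{lem:red}. We
now prove parts (b) and (c), and write $\Phi=\Phi_n$.

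\paragraph{The MDP.}
The MDP $\mathcal M_{K,m}$ has $K$ actions and $Km$ disjoint paths from $x_0$ to
$x_L$, which we call corridors. Action $a$ at $x_0$ enters one of its own $m$
corridors uniformly at random. Later actions have no effect, so a policy is just a
distribution $\pi$ on $[K]$. In every episode each corridor receives a label in $Z$,
which is the loss of all its $L$ steps. The learner sees the labels of at most $n$
corridors.

We will draw the labels independently given some random distributions
$\mu^1,\dots,\mu^K$, using $\mu^a$ for the corridors of action $a$. Each coordinate
of $u_t(\pi)$ then has conditional variance at most $1/(4m)$, so
\begin{equation}\label{eq:ideal}
\E\Big|g(u_t(\pi))-G\Big(\sum_a\pi_a\mu^a\Big)\Big|\le\frac F2\sqrt{d/m}.
\end{equation}
We call the regret computed with $G(\sum_a\pi_a\mu^a)$ in place of $g(u_t(\pi))$ the
\emph{ideal} regret. It is within $F\sqrt{d/m}$ per episode of the true one. A lower
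bound for random losses implies one for some fixed loss sequence.

\paragraph{The losses.}
Take a balanced pair $(\mu,\nu)$ attaining $\Phi$. Let $\mu_s=(1-s)\mu+s\nu$ and
$h(s)=\E[G(\mu)-G(\mu_s)]$. The function $h$ is continuous and concave, with
$h(0)=0$ and $h(1)=\Phi$. The pair $(\mu,\mu_s)$ is also balanced, so
Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:h}
s\Phi\le h(s)\le\Phi\qquad(0\le s\le1).
\end{equation}
In particular $h$ is nondecreasing.

In each episode draw a fresh copy of $(\mu,\nu)$ and an independent vector
$S\in[0,1]^K$, and set $\mu^a=\mu_{S_a}$. The ideal regret of $\pi$ against action
$\theta$ in that episode is
\begin{equation}\label{eq:regS}
\E\big[h(S_\theta)-h(\langle\pi,S\rangle)\big].
\end{equation}
Consider $r\le n$ distinct corridors, belonging to actions $a_1,\dots,a_r$. Given
$S$, the probability that their labels are $z_1,\dots,z_r$ is
\begin{equation}\label{eq:like}
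\E\prod_{j=1}^r\big[\mu(z_j)+S_{a_j}(\nu-\mu)(z_j)\big].
\end{equation}
This is a polynomial in $S$ of degree at most $n$. By \eqref{eq:bal} it has no
linear term. So the learner is blind to the first moments of $S$, and we only need
to hide the higher ones. The next lemma does so using an event of probability
$O(n^6\sigma^2)$, which is less than the signal $\sigma$.

\begin{lemma}\label{lem:decoy}
Let $0<\sigma\le1$ and $\gamma=16n^6\sigma^2$. For every $K$ there are distributions
$Q_1,\dots,Q_K$ on $[0,1]^K$ with the following properties. Each $Q_\theta$ puts
mass at least $1/(1+\gamma)$ on the point $\sigma e_\theta$. For every polynomial
$p$ of degree at most $n$ with $\nabla p(0)=0$, the integral $\int p\,dQ_\theta$
does not depend on $\theta$.
\end{lemma}

\begin{proof}
For univariate polynomials of degree at most $n$, Markov's inequality states that
$\|p'\|\le2n^2\|p\|$ in the maximum norm on $[0,1]$. It implies
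\[
|p(\sigma)-p(0)-\sigma p'(0)|\le2n^4\sigma^2\|p\|,\qquad
|p(0)|\le\|p\|\le2\max_{[1/(4n^2),\,1]}|p| .
\]
By the Hahn--Banach and Riesz theorems, there are signed measures $\tau$ on $[0,1]$
and $\omega$ on $[1/(4n^2),1]$ such that, for all these polynomials,
\[
\int p\,d\tau=p(\sigma)-p(0)-\sigma p'(0),\qquad\int p\,d\omega=p(0).
\]
Moreover $|\tau|\le2n^4\sigma^2\bar\tau$ and $|\omega|\le2\bar\omega$ for some
probability measures $\bar\tau,\bar\omega$ on the same intervals.

Let $\beta_\lambda=(1-\lambda)\delta_0+\lambda\bar\tau$, and define
\[
\Pi=\int\beta_\lambda^{\otimes K}\,d\bar\omega(\lambda),\qquad
\Gamma_\theta=\int\tau\otimes\beta_\lambda^{\otimes(K-1)}\,d\omega(\lambda),
\]
with $\tau$ in coordinate $\theta$. Since $\bar\tau\le4n^2\beta_\lambda$ for
$\lambda\ge1/(4n^2)$, we have $|\Gamma_\theta|\le\gamma\Pi$.

Consider a monomial of degree at most $n$ that involves $r\ge1$ coordinates other
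than $\theta$. Integrating over these coordinates gives a multiple of $\lambda^r$,
and $\int\lambda^rd\omega=0$. Also $\int d\omega=1$. Hence, for $p$ as in the
statement,
\[
\int p\,d\Gamma_\theta=\int p(se_\theta)\,d\tau(s)=p(\sigma e_\theta)-p(0).
\]
In particular $\Gamma_\theta$ has total mass zero, so
$Q_\theta=(\delta_{\sigma e_\theta}+\gamma\Pi-\Gamma_\theta)/(1+\gamma)$ is a
probability measure. It satisfies
$(1+\gamma)\int p\,dQ_\theta=p(0)+\gamma\int p\,d\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Assume $\Phi>0$, as otherwise the claim is trivial. Take $\sigma=1/(32n^6)$, so that
$\gamma=\sigma/2\le1/64$. Environment $\theta$ draws $S\sim Q_\theta$ independently
in every episode. By \eqref{eq:like} and Lemma~\ref{lem:decoy}, the learner's
observations have the same law in all $K$ environments, and so does $\pi_t$. By
\eqref{eq:h} and \eqref{eq:regS}, the ideal regret of episode $t$ against action
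$\theta$ is at least
\[
\frac{h(\sigma)-\E h(\sigma\pi_t(\theta))-\gamma\Phi}{1+\gamma}
\ \ge\ \frac{\Phi}{65n^6}-\E h(\sigma\pi_t(\theta)).
\]
By concavity, the average over $\theta$ of $h(\sigma\pi_t(\theta))$ is at most
$h(\sigma/K)$. So some environment has regret at least
$T[\Phi/(65n^6)-h(\sigma/K)-F\sqrt{d/m}]$. Choose $K$ and $m$ large, independently
of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Use $\mathcal M_{K,K}$. For the upper bound, take Exp3 \citep{auer} on the $K$
actions as $\mathcal A$ in Lemma~\ref{lem:red}. Then
$\Lambda_T=O(\sqrt{KT\ln K})=o(T)$.

For the lower bound, adversary $\theta$ sets $S=e_\theta$ if
$\pi_t(\theta)\le K^{-1/2}$, and $S=0$ otherwise. The null adversary always sets
$S=0$. If at most one trajectory uses action $\theta$, then \eqref{eq:like} has the
same value at $S=e_\theta$ and at $S=0$. So the observations of episode $t$ under
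the two adversaries can be coupled to differ with probability at most
$n^2K^{-1/2}\pi_t(\theta)$. Averaged over $\theta$, the total variation distance
between the two histories is at most $n^2TK^{-3/2}=o(1)$.

At most $\sqrt K$ actions have $\pi_t(\theta)>K^{-1/2}$. For uniformly random
$\theta$, adversary $\theta$ therefore uses $S=e_\theta$ in episode $t$ with
probability $1-o(1)$. The ideal regret of that episode is then at least
$\Phi-h(K^{-1/2})$, and it is zero when $S=0$. Now apply \eqref{eq:ideal}.
\end{proof}

\begin{remark}\label{rem:steps}
Corollary~\ref{cor:dich} also holds for a Lipschitz convex function $\mathcal C$ of
the $L$ expected loss vectors of the individual steps. For the lower bounds, apply
the proofs in dimension $Ld$, and let the $k$-th block of a label be the loss of
step $k$. For the upper bound, estimate $\nabla\mathcal C$ from the loss sequences of
$U^2,\dots,U^n$ as in Lemma~\ref{lem:zero}. For a triple $e$ in layer $k$, let
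$c_t(e)$ be the inner product of $\ell_t(e)$ with the $k$-th block of this estimate.
Thus the risk criterion in Example~2.3 of \citet{rm} is learnable exactly when its
exponent is an integer at most $n$.
\end{remark}

\subsection{Bounding the Regret under a Budget}

We begin with the lower bound in Theorem~\ref{th:budget}, which is a standard
two-armed argument.

\begin{lemma}\label{lem:two}
Let $g$ be non-constant. A learner that observes at most $N$ trajectories has regret
$\Omega_g(T/\sqrt N)$ on some MDP with two actions and $O(2^dL)$ states.
\end{lemma}

\begin{proof}
Since $G$ is convex, continuous and non-constant, there is a segment
$(\mu_s)_{s\in[0,1]}$ of distributions with full support such that
$G(\mu_s)\ge G(\mu_0)+cs$ for some $c>0$. Build one corridor for each $z\in Z$, with
the fixed label $z$. One action enters the corridors with law $\mu_0$ and the other
with law $\mu_\delta$. The learner does not know which is which. Each trajectory
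contributes $O_g(\delta^2)$ to the KL divergence between the two cases. For a
suitable $\delta=\Theta_g(N^{-1/2})$, the histories are within total variation
$1/2$. On average over the two cases, the worse action then has expected weight at
least $1/4$ in every episode. The regret is at least $c\delta T/4$.
\end{proof}

We turn to Algorithm~\ref{alg:ml}. Let
$\bar\ell_t(x,a)=\sum_{x'}P(x'|x,a)\ell_t(x,a,x')$, and for $q\in\cK$ define
\[
f_t(q)=g\Big(\frac1L\sum_iq(i)\bar\ell_t(i)\Big),\qquad r_t(q)=f_t(q)-f_t(q_t).
\]
The extension of $r_t$ to $\cY$ is convex. We analyze the algorithm without its last
line, and $\E_t$ denotes expectation given the past, $q_t$ and $\ell_t$. The
following two lemmas are proved in Appendix~\ref{app:budget}.

\begin{lemma}\label{lem:model}
With probability at least $1-2/T$, we have
$\|q^{\hat P,\pi}-q^{P,\pi}\|_1\le\eps$ for all $\pi$. With probability at least
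$1-1/T$, at most $N$ trajectories are requested in total.
\end{lemma}

\begin{lemma}\label{lem:est}
Suppose that the first event of Lemma~\ref{lem:model} holds. Then for every
$y\in\cY$,
\[
|\E_t\tilde r_t(y)-r_t(y)|\le7\eps b_t(y),\qquad
\E_t\tilde r_t(y)^2\le\kappa\eps b_t(y),\qquad M\eps b_t(y)\le\tfrac12 .
\]
Moreover, $\cY$ lies in the unit $\ell_1$ ball, and on $\cY$ the functions $r_t$,
$\tilde r_t$ and $Mb_t$ are $1/(2\alpha T)$-Lipschitz in $\|\cdot\|_1$.
\end{lemma}

We also use the fact that approximately log-concave densities can be sampled
efficiently \citep{ak,belloni}, in the following form. Let a polytope in the unit
ball be given by linear constraints. Let $\psi$ be given by an evaluation oracle and
satisfy $|\psi-\psi_0|\le c$ on the polytope, where $\psi_0$ is concave and both
functions are $\Lambda$-Lipschitz. Then the density proportional to $e^\psi$ can be
sampled to total variation error $\zeta$ in time polynomial in the size of the
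constraints, $\Lambda$, $e^c$ and $1/\zeta$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:budget}]
Condition on the first event of Lemma~\ref{lem:model}. Then
$|f_t(q^{\hat P,\pi})-g(u_t(\pi))|\le\eps$ for all $\pi$. The first phase costs at
most $\sqrt N\le\eps T$, and events of probability $O(1/T)$ cost $O(1)$. So it
suffices to bound $\mathrm{Reg}(q)=-\sum_tr_t(q)$, simultaneously for all $q\in\cK$,
with probability $1-O(1/T)$.

\emph{Step 1: uniform concentration.} Fix $y\in\cY$. Since
$|\tilde r_t|\le\kappa$ and $e^x\le1+x+x^2$ for $x\le1$, Lemma~\ref{lem:est} gives
\[
\E_te^{\pm\tilde r_t(y)/\kappa}
\le\exp\big(\kappa^{-1}[\pm r_t(y)+8\eps b_t(y)]\big).
\]
By Ville's inequality, with probability at least $1-2\delta$ and for all $t$,
\[
\Big|\sum_{s\le t}(\tilde r_s-r_s)(y)\Big|\le8\eps B_t(y)+\kappa\ln(1/\delta).
\]
Take a union bound over an $\alpha$-net of $\cY$, which has $e^{O(C_0D\iota)}$
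points. Then use the Lipschitz bounds and $\kappa=1/(D\iota)$. With probability at
least $1-1/T$,
\begin{equation}\label{eq:unif}
\Big|\sum_{s\le t}(\tilde r_s-r_s)(y)\Big|\le C'
\qquad\text{for all $t$ and all }y\in\cY_{t+1},
\end{equation}
where $C'$ depends only on $C_0$. This holds however the points $q_t$ are chosen
from the past.

\emph{Step 2: computation.} If \eqref{eq:unif} holds up to time $t-1$, then on
$\cY_t$ the function $\ln w_t$ is within $C'$ of the concave function
$M\eps B_{t-1}-\sum_{s<t}r_s$. Both have polynomially bounded Lipschitz constants,
and $w_t$ can be evaluated from the stored trajectories. The polytope $\cY_t$ is
given by the flow constraints of $\hat P$, nonnegativity, and two more inequalities.
Averaging polynomially many approximate samples therefore yields $y_t\in\cY$ with
$\|y_t-\bar y_t\|_1\le\alpha$, except with probability $T^{-2}$. We call such a $y_t$
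accurate.

\emph{Step 3: the potential is small.} Let $V_t$ be the integral of $w_t$ over
$\cY_t$ with respect to the uniform probability measure on $\cY$. Then $V_1=1$. Let
$y$ have density proportional to $w_t$ on $\cY_t$. Use $\cY_{t+1}\subseteq\cY_t$,
the inequality $e^x\le1+x+x^2$, Lemma~\ref{lem:est} and then Jensen's inequality:
\begin{align*}
\frac{\E_tV_{t+1}}{V_t}
&\le1+\E_y\E_t\big[M\eps b_t(y)-\tilde r_t(y)+2(M\eps b_t(y))^2
+2\tilde r_t(y)^2\big]\\
&\le1+\E_y\big[-r_t(y)+3M\eps b_t(y)\big]
\le1-r_t(\bar y_t)+3M\eps b_t(\bar y_t).
\end{align*}
By construction, $r_t(y_t)=0$ and $b_t(y_t)\le2\eta D=2/(\eps T)$. If $y_t$ is
accurate, the right-hand side is at most $1+6M/T+4/T\le e^{7M/T}$. Hence $V_{T'+1}$,
multiplied by the indicator that all $y_t$ are accurate, has expectation at most
$e^{7M}$. By Markov's inequality, $\ln V_{T'+1}\le8M$ with probability $1-O(1/T)$.

\emph{Step 4: the potential bounds the regret.} Given $q\in\cK$, set
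$\lambda=\min\{\eta,9/(\eps B_{T'}(q))\}$ and $y^*=\lambda q$. The set
$(1-\alpha)y^*+\alpha\cY$ has measure at least $\alpha^D$. Its points are within
$2\alpha$ of $y^*$, so it is contained in $\cY_{T'+1}$. By \eqref{eq:unif} and the
Lipschitz bounds,
\[
\ln V_{T'+1}\ge\lambda\,\mathrm{Reg}(q)+M\eps B_{T'}(y^*)-D\ln(1/\alpha)-C'-2 .
\]
For large $C_1$ the last three terms sum to at least $-M$. Together with Step 3,
\[
\lambda\,\mathrm{Reg}(q)\le M\big(9-\eps B_{T'}(y^*)\big).
\]
If $\lambda<\eta$, the right-hand side is zero and $\mathrm{Reg}(q)\le0$. Otherwise
$\mathrm{Reg}(q)\le9M/\eta=9C_1D^2\iota\,\eps T$. Substituting $\eps$ gives the
stated bound.
\end{proof}

\section{Conclusions and Future Work}

With a fixed number $n$ of trajectories per episode, the convex criteria that can be
learned in adversarial MDPs are exactly the polynomials of degree at most $n$, and
$\Phi_n$ measures how far any other criterion is from being learnable. Once the
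learner controls its sample sizes, every Lipschitz convex criterion can be learned
efficiently, at the same rate in $T$ and $N$ as the expected loss.

Some quantitative questions remain. Against oblivious adversaries, our general
bounds differ by a factor of order $n^6$, which Theorem~\ref{th:kink} removes only
for criteria with a kink. The MDPs in our lower bounds have more than $n$ states, and
we do not determine the regret when $n$ is large compared to the MDP. Finally, we
have not optimized the dependence on $L$, $|X|$ and $|A|$ in
Theorem~\ref{th:budget}. It would be interesting to know whether nonsmooth criteria
require a higher power of $|X||A|$ than linear ones.

\appendix

\section{Proof of Theorem~\ref{th:kink}}\label{app:kink}

\subsection{The Lower Bound}

Let $u_0$ be an interior point where $g$ is not differentiable. Since $g$ is convex,
its two one-sided derivatives at $u_0$ differ along some direction $v$. Let $\mu_0$
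be the product distribution with mean $u_0$. Let $\phi(z)$ be a positive multiple of
$\sum_iv_i(z_i-u_{0,i})/(u_{0,i}(1-u_{0,i}))$, scaled so that $|\phi|\le1$. For
$|s|\le1$ put $\mu_s=(1+s\phi)\mu_0$ and $\psi(s)=G(\mu_s)$. The mean of $\mu_s$
moves along $v$. So $\psi$ is convex and $F$-Lipschitz, and
$J=\psi'_+(0)-\psi'_-(0)$ lies in $(0,2F]$. Set
\[
k=\min\{n,\lceil\ln T\rceil+1\},\qquad r=\tfrac1{10}\sqrt{k/n},\qquad
\sigma=\frac{Jr}{20Fk}\le\frac r{10}.
\]

\begin{lemma}\label{lem:sign}
There is a random pair $(s,\xi)\in[-r,r]\times\{-\sigma,\sigma\}$ with
$\E[\xi s^j]=0$ for $0\le j<k$ and $\E[\psi(s)-\psi(s+\xi)]\ge J\sigma/4$.
\end{lemma}

\begin{proof}
By Sion's minimax theorem, it suffices to show that no polynomial $p$ of degree less
than $k$ satisfies $\psi(s)-\psi(s+\xi)+p(s)\xi<J\sigma/4$ for all such $(s,\xi)$.
Such a polynomial would satisfy
\[
\frac{\psi(s)-\psi(s-\sigma)}\sigma-\frac J4<p(s)<
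\frac{\psi(s+\sigma)-\psi(s)}\sigma+\frac J4\qquad(|s|\le r).
\]
Hence $|p|\le3F/2$ on $[-r,r]$, and $p(\sigma)-p(-\sigma)>J/2$. Bernstein's
inequality gives $|p'(s)|\le(3F/2)k/\sqrt{r^2-s^2}\le2Fk/r$ for $|s|\le\sigma$. So
$p(\sigma)-p(-\sigma)\le4Fk\sigma/r=J/5$, a contradiction.
\end{proof}

Use the MDP $\mathcal M_{2,m}$. In every episode, environment $\theta\in\{-1,1\}$
draws a fresh pair $(s,\xi)$. It sets $S_1=s+\theta\xi$, $S_2=s-\theta\xi$ and
$\mu^a=\mu_{S_a}$. Take at most $n$ distinct corridors, belonging to actions $a_j$.
With respect to the product of copies of $\mu_0$, their labels have density
\[
\sum_I\E\Big[\prod_{j\in I}S_{a_j}\Big]\prod_{j\in I}\phi(z_j),
\]
where $I$ ranges over subsets of these corridors. Since $\xi^2=\sigma^2$,
Lemma~\ref{lem:sign} shows that the coefficients with $|I|\le k$ do not depend on
$\theta$. The others have absolute value at most $(2r)^{|I|}$. The products
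$\prod_{j\in I}\phi(z_j)$ are orthogonal and have norm at most one. So the squared
$L^2$ distance between the two densities is at most
\[
4\sum_{j>k}\binom nj(2r)^{2j}\le4\sum_{j>k}\Big(\frac{4enr^2}j\Big)^j
\le4\sum_{j>k}9^{-j}\le9^{-k},
\]
and it is zero if $k=n$. Given the past, the corridors visited in an episode are
independent of the labels. Hence the two histories are within total variation $1/3$:
the distance is zero if $k=n$, and at most $T3^{-k}\le1/3$ otherwise.

The ideal cost of $\pi$ is $\Psi(\theta(2\pi_1-1))$, where
$\Psi(x)=\E\psi(s+x\xi)$ is convex on $[-1,1]$. Since
$\Psi(1)\le\Psi(0)-J\sigma/4$, we have $\Psi(x)\ge\Psi(0)$ for $x\le0$. Compare with
the policy that minimizes the ideal cost. The ideal regret of an episode is
nonnegative, and it is at least $J\sigma/4$ when $\theta(2\pi_1-1)\le0$. For uniform
$\theta$ this event has probability at least $1/3$. By \eqref{eq:ideal}, one of the
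two environments gives
\[
R_T\ge T\Big(\frac{J^2}{2400F\sqrt{nk}}-F\sqrt{d/m}\Big).
\]
Since $\sqrt{nk}\le n$, taking $m=\Theta_g(n^2)$ proves part (a). \qed

\subsection{The Upper Bound}

We estimate a \emph{signed} measure whose expectation is a probability measure
concentrated near the unknown mean.

\begin{lemma}\label{lem:kernel}
Let $k,b\ge1$. From $2kb$ independent Bernoulli($u$) bits one can form a signed
measure on $[0,1]$, of total variation norm at most $9^k$, whose expectation is a
probability measure $\nu_u$ with $\int|y-u|\,d\nu_u(y)=O(1/(k\sqrt b))$.
\end{lemma}

\begin{proof}
Let $\hat u$ be the mean of the first $kb$ bits. Split the remaining bits into $k$
blocks of $b$. From a block $Y_1,\dots,Y_b$ compute
\[
\chi=\tfrac12\operatorname{Im}\prod_{l=1}^b
\big(1+\mathrm i(Y_l-\hat u)/\sqrt b\big),
\qquad|\chi|\le\tfrac12(1+1/b)^{b/2}<1 .
\]
Given $\hat u$, the resulting $\chi_1,\dots,\chi_k$ are independent with mean
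$\varphi(u-\hat u)$, where
$\varphi(\delta)=\frac12\operatorname{Im}(1+\mathrm i\delta/\sqrt b)^b$. On the
interval $I=[-b^{-1/2},b^{-1/2}]$,
\[
\varphi'(\delta)=\tfrac{\sqrt b}2\operatorname{Re}(1+\mathrm i\delta/\sqrt b)^{b-1}
\ge\tfrac{\sqrt b}2\cos1\ge\tfrac{\sqrt b}4 .
\]
Let $\varphi^{-1}:\R\to I$ be the inverse of $\varphi|_I$, extended by constants. It
is $4/\sqrt b$-Lipschitz.

Jackson's kernel \citep[Chapter~7]{devore} provides an even probability density
$\mathcal J(\omega)=\frac1{2\pi}\sum_{|j|\le k}c_j\cos j\omega$ on $[-\pi,\pi]$ with
$|c_j|\le1$ and $\int|\omega|\mathcal J=O(1/k)$. For $x=\cos\vartheta$ define
\[
\mathcal J_x(\omega)=\tfrac12\big[\mathcal J(\omega-\vartheta)
+\mathcal J(\omega+\vartheta)\big]
=\frac1{2\pi}\sum_{|j|\le k}c_j\cos(j\omega)\,T_{|j|}(x),
\]
where $T_j$ is the Chebyshev polynomial. This is a probability density, and
$\int|\cos\omega-x|\,\mathcal J_x(\omega)\,d\omega=O(1/k)$.

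Replace every power $x^j$ in $\mathcal J_x$ by $\chi_1\cdots\chi_j$. The absolute
values of the coefficients of $T_j$ sum to at most $3^j$. So we obtain a signed
density of norm at most $(2k+1)3^k\le9^k$, whose expectation given $\hat u$ is
$\mathcal J_{\varphi(u-\hat u)}$. Push it forward by the map that sends $\omega$ to
$y=\hat u+\varphi^{-1}(\cos\omega)$, clipped to $[0,1]$.

If $u-\hat u\in I$, the conditional mean of $|y-u|$ is $O(1/(k\sqrt b))$. Otherwise
$|y-u|\le2|u-\hat u|\le2\sqrt b\,(u-\hat u)^2$, and the last expression has
expectation at most $1/(2k\sqrt b)$.
\end{proof}

Let $1\le k\le(n-1)/(2d)$ and $b=\lfloor(n-1)/(2kd)\rfloor$. Apply
Lemma~\ref{lem:kernel} to each of the $d$ coordinates, using disjoint groups of the
samples $z_2,\dots,z_n$. Let $\hat\nu$ be the product of the $d$ signed measures.
Choose a measurable subgradient $s(y)$ of $g$ with $\|s(y)\|_1\le F$, and define
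\[
W=\Big\langle z_1,\int s(y)\,d\hat\nu(y)\Big\rangle,
\qquad\|W\|_\infty\le F9^{dk}.
\]
With $u=\bar\mu$ we have $W[\nu;\mu]=\langle\bar\nu,\E s(y)\rangle$, where $y$ has
the law $\nu_{u_1}\otimes\dots\otimes\nu_{u_d}$. For all $u,v,y$ in the cube,
\[
g(u)-g(v)\le\langle s(y),u-v\rangle+2F\|y-u\|_\infty .
\]
Averaging over $y$ gives $\gap(W)=O(Fd/(k\sqrt b))=O(Fd^{3/2}/\sqrt{nk})$.

Take $k=\lfloor\min\{(n-1)/2,(\ln T)/10\}/d\rfloor$, so that $9^{dk}\le T^{1/4}$. If
$k\ge1$, Lemma~\ref{lem:red} gives $R_T\le O_g(\varrho)+2FT^{1/4}\Lambda_T$. By
\eqref{eq:lin}, the second term is at most $FT/n\le F\varrho$ once
$T\ge(n|X||A|)^C$. If $k=0$, then $n\le T$ implies that $n$ is bounded in terms of
$d$, and the trivial bound $FT$ suffices. This proves part (b). \qed

\section{Proofs of Lemmas~\ref{lem:model} and~\ref{lem:est}}\label{app:budget}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
By the usual $\ell_1$ concentration of empirical distributions and a union bound,
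with probability at least $1-1/T$ we have
$\|\hat P_j(\cdot|i)-P(\cdot|i)\|_1\le e_j(i)$ for all $i$ and $j$. Lemma~B.2 of
\citet{rm} shows that, if the rows of two transition functions $P',P''$ are within
$e(i)$ in $\ell_1$, then
$\|q^{P',\pi}-q^{P'',\pi}\|_1\le L\langle q^{P',\pi},e\rangle$. We apply this in
both directions. With $p_j=q^{P,\pi_j}$, and since $e_j\le2$,
\[
\max_\pi\|q^{\hat P_j,\pi}-q^{P,\pi}\|_1\le LE_j,\qquad
E_j\le(1+2L)\langle p_j,e_j\rangle .
\]

Let $Q_j(i)=\sum_{s<j}p_s(i)$. By the martingale Chernoff bound, with probability at
least $1-1/T$ we have $N_j(i)\ge T_0Q_j(i)/2-C\iota$ for all $i$ and $j$, where
$C\ge1$ is an absolute constant. Fix $i$. The indices $j$ with $Q_j(i)\le4C\iota$
contribute $O(\iota)$ to $\sum_jp_j(i)e_j(i)$. The other indices have
$N_j(i)\ge T_0Q_j(i)/4$. They contribute
\[
O\Big(\sqrt{|X|\iota/T_0}\ \sum_jp_j(i)/\sqrt{Q_j(i)}\Big)=O\big(\sqrt{|X|\iota}\big),
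\]
because $p_j(i)\le1\le Q_j(i)\le T_0$. Therefore
$\min_jLE_j=O(L^2D^{3/2}\iota/T_0)$, which is at most $\eps$ for large $C_2$.

The first phase uses at most $N/2$ trajectories. The sample sizes of the second
phase are independent and at most $2^H\le N/(16\iota)$, and their sum has mean at
most $N/8$. By Chernoff's bound, the sum exceeds $N/2$ with probability at most
$(e/4)^{8\iota}\le1/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $p=q^{P,\pi_t}$, so that $|p(i)-q_t(i)|\le\eps$. Fix $q\in\cK$ and put
$b=b_t(q)\ge1$. For both $q'=q$ and $q'=q_t$ we have
$\sum_iq'(i)/(q_t(i)+\eps)\le b$. Hence
\begin{gather*}
\Big\|\E_tY(q')-\frac1L\sum_iq'(i)\bar\ell_t(i)\Big\|_\infty
\le\frac1L\sum_iq'(i)\frac{|p(i)-q_t(i)-\eps|}{q_t(i)+\eps}\le2\eps b,\\
\E_t\|Y(q')\|_\infty^2\le\frac1L\sum_i\frac{p(i)q'(i)^2}{(q_t(i)+\eps)^2}\le b .
\end{gather*}
Nemirovski's inequality \citep{dumbgen} states that the average of $m$ i.i.d.\
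copies of a vector $Y\in\R^d$ has mean squared error
$O(\ln(2d)\,\E\|Y\|_\infty^2/m)$ in $\|\cdot\|_\infty$. So $\bar Y_l(q')$ has mean
squared error $O(\iota b2^{-l})$.

The expectation of \eqref{eq:ml} telescopes to $\E_tg(\bar Y_H(q'))$. Since
$2^{-H}\le32\iota/N$ and $H=O(\iota)$, for large $C_2$ we get
\begin{gather*}
|\E_t\hat f_t(q')-f_t(q')|\le2\eps b+O\big(\iota\sqrt{b/N}\big)\le3\eps b,\\
\E_t\hat f_t(q')^2\le\sum_{l=0}^H\rho_l^{-1}O(\iota b2^{-l})=O(\iota^3bT/N)
\le\frac{\eps^2Tb}{4\iota}.
\end{gather*}
For $y=\lambda q$ with $\lambda\le\eta$, it follows that $\hat r_t(y)$ has bias at
most $6\eps b_t(y)$. Its second moment is at most
$\eta\eps^2Tb_t(y)/\iota=\kappa\eps b_t(y)$. Clipping does not increase the second
moment, and it changes the mean by at most
$\E_t\hat r_t(y)^2/\kappa\le\eps b_t(y)$. This proves the first two inequalities.
For the third, $b_t(y)\le\eta(D+L/\eps)\le2\eta D/\eps$. So
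$M\eps b_t(y)\le2M/(\eps T)\le2C_1/C_2\le1/2$.

Finally, $\|y\|_1\le\eta L\le1$ on $\cY$. The assumption $\eps\le1$ gives $M\le T$,
and we also have $1/\eps\le\sqrt T$ and $1/\rho_l\le T(H+1)$. So on $\cK$ the
functions $r_t$, $\hat r_t$ and $Mb_t$ are bounded by $(DT)^c$ and are
$(DT)^c$-Lipschitz, for an absolute constant $c$. Since $\|q\|_1=L$ on $\cK$, their
extensions to $\cY$ are $3(DT)^c$-Lipschitz. Clipping preserves this bound, which is
at most $1/(2\alpha T)$ for large $C_0$.
\end{proof}

\end{document}
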